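# Calm Composite Losses: Recovering One Probability Means Recovering All

Claude

*Autonomous unpublished manuscript*

## Abstract

Calm composite losses, such as the focal and generalized cross-entropy losses, yield the true class probabilities when their exact minimizer is passed through a link function. We ask whether an approximate minimizer can estimate the probability of its predicted class more reliably than the whole probability vector. For the Brier score, the two regret bounds differ by a factor proportional to the number of classes $d$. We show that no calm loss has such a gap. A quadratic regret bound for the predicted class implies one in the $L_1$ norm at the cost of a factor 27, and this factor is optimal. The implication extends to every convex rate, which leads to a necessary and sufficient condition, *uniform calmness*, for recovering probabilities uniformly in $d$. Finally, the smallest range of a calm loss whose regret dominates the squared error on the predicted class is $(8/27+o(1))\log d$, whereas the Brier score achieves this with range 2.

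## 1 INTRODUCTION

A loss function determines both what a learner converges to and what can be inferred before convergence. Strictly proper losses settle the first point, because their minimizer is the true class probability (Gneiting and Raftery, 2007). Regret bounds settle the second, by converting excess risk into estimation error. With many classes, it matters how this error is measured. Some applications need the whole probability vector in the $L_1$ norm. Others need only the *confidence*, that is, the probability that the predicted class is correct (Guo et al., 2017).

Regret bounds for proper losses have been obtained from strong properness (Agarwal, 2014) and from moduli of convexity (Bao, 2023; Bao and Takatsu, 2025). These bounds are specific to a norm, and changing the norm can be expensive. The regret of the Brier score dominates the squared error on any single class, but its best constant for the squared $L_1$ error is of order $1/d$. Beretta et al. (2026) determined the sharp $L_1$ constants of the whole Tsallis family, which exhibit such polynomial decay between the log loss and the Brier score.

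Many losses used in practice are improper and depend only on the report for the observed class. Examples are the focal loss (Lin et al., 2017), the inverse focal loss (Wang et al., 2021), and the generalized cross-entropy (GCE) loss (Zhang and Sabuncu, 2018). Haghtalab et al. (2019) proved $L_1$ regret bounds for a class of such losses, provided that the report is already calibrated. Link functions avoid this restriction. Charoenphakdee et al. (2021) found the link of the focal loss; see also Komisarenko and Kull (2024). Bao and Charoenphakdee (2025) then showed that every *calm* loss is strictly proper composite in the sense of Williamson et al. (2016). Their theorem concerns exact minimizers, and it leaves one free function per class. Can this freedom be used to design a calm loss that, like the Brier score, estimates its confidence much better than it estimates everything else?

We show that it cannot. After the preliminaries in Section 2, Section 3 gives our main results: a regret bound for the confidence implies an $L_1$ regret bound, up to a constant that depends on neither the loss nor $d$. Theorem 6 gives the optimal constant for quadratic bounds, and Theorem 7 treats all convex rates. Theorem 9 characterizes the losses that recover probabilities uniformly in $d$, and Section 4 works out examples. In Section 5, we determine to leading order how large the range of a calm loss must be for it to estimate its confidence. The proofs are in Appendix A.

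## 2 BACKGROUND

Let $d\ge2$ and let $\triangle^d$ be the probability simplex on $[d]$, with vertices $\mathbf e_y$. A point is *interior* if all its coordinates are positive. For $A\subseteq[d]$, we write $p(A)=\sum_{y\in A}p_y$. Logarithms are natural, and $0\cdot\infty=0$.

**Calm loss.** A separable loss charges $\lambda_y(s_y)$ when the report is $\mathbf s\in\triangle^d$ and the label is $y$. The partial losses $\lambda_y$ may differ across classes.

**Definition 1** (Bao and Charoenphakdee, 2025)**.** *Let each $\lambda_y:[0,1]\to[0,\infty]$ be continuous, finite on $(0,1]$, and $C^2$ on $(0,1)$. The loss $\boldsymbol\lambda$ is* calm *if $\lambda_y'<0$ and $\lambda_y''>0$ on $(0,1)$, and $\lambda_y'(r)\to-\infty$ as $r\downarrow0$, for every $y$.*

We work with the *weights* $w_y:=-1/\lambda_y'$, extended by $w_y(0)=0$. They are strictly increasing, with $w_y'=\lambda_y''/(\lambda_y')^2$. The inverse link, or $\boldsymbol\Psi$-transform, fixes the vertices and is otherwise given by

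$$\Psi_y(\mathbf s):=\frac{w_y(s_y)}{Z(\mathbf s)},\qquad Z(\mathbf s):=\sum_{i}w_i(s_i).$$

**Regret.** Throughout, $\mathbf p=\boldsymbol\Psi(\mathbf r)$ is the true probability and $\mathbf q=\boldsymbol\Psi(\mathbf s)$ is the estimate recovered from a report $\mathbf s$. The base loss is $\boldsymbol\ell:=\boldsymbol\lambda\circ\boldsymbol\Psi^{-1}$. The Bayes risk and the regret are

$$\underline L(\mathbf p):=\langle\mathbf p,\boldsymbol\ell(\mathbf p)\rangle,\qquad R(\mathbf p,\mathbf q):=\langle\mathbf p,\boldsymbol\lambda(\mathbf s)\rangle-\underline L(\mathbf p).$$

These definitions are justified by the next statement. Its first sentence is due to Bao and Charoenphakdee (2025, Theorems 10 and 11), and we include a short proof for completeness.

**Proposition 2.** *For a calm loss, $\boldsymbol\Psi$ is a support-preserving homeomorphism of $\triangle^d$, and $R(\mathbf p,\mathbf q)>0$ whenever $\mathbf p\neq\mathbf q$. For interior points,*

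$$R(\mathbf p,\mathbf q)=\frac1{Z(\mathbf r)}\sum_yD_y(r_y,s_y),\qquad D_y(r,s):=w_y(r)\,[\lambda_y(s)-\lambda_y(r)]+s-r\ge0.\tag{1}$$

**Definition 3.** *A* rate *is a continuous convex function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$. A loss has the* confidence bound *$\varphi$ if*

$$R(\mathbf p,\mathbf q)\ge\varphi(|p_k-q_k|)\quad\text{for all }\mathbf p,\mathbf q\in\triangle^d\text{ and all }k\in\operatorname*{arg\,max}_yq_y.\tag{2}$$

Any such $k$ is called a *top class*. The Brier score $\|\mathbf e_y-\mathbf q\|_2^2$, which is not separable in the above sense, has regret $\|\mathbf p-\mathbf q\|_2^2$. It therefore has the confidence bound $x^2$ for every $d$.

## 3 FROM CONFIDENCE TO ALL CLASS PROBABILITIES

### 3.1 Review of Quadratic Regret Bounds

Quadratic regret bounds are governed by the Hessian of the Bayes risk; see, e.g., Beretta et al. (2026, Proposition 21). A calm loss rarely has a closed-form Bayes risk, but the inverse Hessian is explicit. For a non-vertex report $\mathbf s$ and $A\subseteq[d]$, define

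$$V_{\mathbf s}(A):=\sum_{y:\,s_y>0}q_y\,w_y'(s_y)\,\big(\mathbb 1_A(y)-q(A)\big)^2.\tag{3}$$

**Lemma 4.** *Let $\boldsymbol\lambda$ be calm, $A\subseteq[d]$, and $M,\kappa>0$.*

*(a) If $V_{\mathbf s}(A)\le M$ for all interior $\mathbf s$, then $R(\mathbf p,\mathbf q)\ge(p(A)-q(A))^2/(2M)$ for all $\mathbf p,\mathbf q$.*

*(b) If $\mathbf q=\boldsymbol\Psi(\mathbf s)$ is not a vertex and $R(\mathbf p,\mathbf q)\ge\kappa(p(A)-q(A))^2$ for all $\mathbf p$, then $V_{\mathbf s}(A)\le1/(2\kappa)$.*

Our task is thus to bound $V_{\mathbf s}(A)$ for every set $A$, given a bound for top classes only. This cannot be done one report at a time. For the log loss at the uniform report, $V_{\mathbf s}(\{k\})<1/d$, while $V_{\mathbf s}(A)=1/4$ when $|A|=d/2$.

### 3.2 Draining a Report

Separability lets us compare different reports. Moving mass between two classes leaves both $w_y(s_y)$ and $w_y'(s_y)$ unchanged for every other class. We can therefore drain the classes with small $w_y'(s_y)$ into a single class until the prediction becomes confident. The classes with large $w_y'(s_y)$ survive, and they now contribute to $V$ for the top class.

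We state this argument for arbitrary functions $\beta_y:(0,1)\to[0,\infty)$. Let $V^\beta_{\mathbf s}$ denote Eq. (3) with $\beta_y$ in place of $w_y'$.

**Lemma 5** (Draining)**.** *Let $\boldsymbol\lambda$ be calm. Suppose that $V^\beta_{\mathbf s}(\{k\})\le M$ for every report $\mathbf s$ and top class $k$ with $q_k\in[2/5,2/3]$. Then, for every interior $\mathbf s$ with $\max_yq_y<2/5$, there exists $\theta\ge0$ such that*

$$\sum_yq_y\,\big(\beta_y(s_y)-\theta\big)_++\frac\theta4\le\frac{27}4M.$$

### 3.3 Confidence Bounds Are $L_1$ Bounds

Taking $\beta_y=w_y'$ gives our first main result.

**Theorem 6.** *If a calm loss has the confidence bound $\kappa x^2$ with $\kappa>0$, then*

$$R(\mathbf p,\mathbf q)\ge\frac\kappa{27}\,\|\mathbf p-\mathbf q\|_1^2\quad\text{for all }\mathbf p,\mathbf q\in\triangle^d.$$

*No constant smaller than 27 works for all $d$. This remains so if the partial losses are identical and Eq. (2) is assumed for every $k\in[d]$.*

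In particular, the optimal strong properness constants of a calm loss in the $L_a$ norms, $1\le a\le\infty$, all lie within a factor 27 of each other.

Some calm losses have no quadratic bound at all. To cover them, we apply Lemma 5 to a finite-difference counterpart of $w_y'$.

**Theorem 7.** *If a calm loss has the confidence bound $\varphi$, then*

$$R(\mathbf p,\mathbf q)\ge\varphi\!\left(\frac{\|\mathbf p-\mathbf q\|_1}{108}\right)\quad\text{for all }\mathbf p,\mathbf q\in\triangle^d.$$

We do not claim that 108 is optimal. By Jensen's inequality, both theorems also bound the expected $L_1$ error of a predictor in terms of its excess risk.

**Remark 1.** The proofs use Eq. (2) only when $q_k\ge2/5$. Hence a guarantee for confident predictions alone forces a guarantee near the uniform distribution, where all individual probabilities are tiny.

### 3.4 Uniformly Calm Losses

Now fix one calm partial loss $\lambda$, with weight $w$, and use it for all classes and all $d$. Calmness ensures recovery for each $d$. The following condition decides whether the recovery is uniform in $d$.

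**Definition 8.** *A calm partial loss $\lambda$ is* uniformly calm *if, for all sequences $r_n,s_n\in(0,1/2]$,*

$$\lambda(r_n)-\lambda(s_n)\to0\quad\Longrightarrow\quad\lambda'(r_n)/\lambda'(s_n)\to1.$$

Equivalently, $\log|\lambda'|$ is a uniformly continuous function of $\lambda$ over this interval. The derivative of that function is $w'$. It is therefore sufficient that $\lambda''/(\lambda')^2$ be bounded near $0$.

**Theorem 9.** *For a calm partial loss $\lambda$, the following are equivalent.*

*(i) For each $\epsilon>0$ there is $\delta>0$ such that, for all $d$, $R(\mathbf p,\mathbf q)<\delta$ implies $|p_k-q_k|<\epsilon$ for every top class $k$.*

*(ii) For each $\epsilon>0$ there is $\delta>0$ such that, for all $d$, $R(\mathbf p,\mathbf q)<\delta$ implies $\|\mathbf p-\mathbf q\|_1<\epsilon$.*

*(iii) $\lambda$ is uniformly calm.*

*Under these conditions, $\liminf_{r\downarrow0}\lambda(r)/\log(1/r)>0$.*

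## 4 EXAMPLES

Let $\kappa_d$ be the largest constant such that $R(\mathbf p,\mathbf q)\ge\kappa_d\|\mathbf p-\mathbf q\|_1^2$ on $\triangle^d$. Lemma 4 gives $\kappa_d=1/(8\sup_{\mathbf s,A}V_{\mathbf s}(A))$. By Theorem 6, the orders in Table 1 also hold for the confidence and for every $L_a$ norm.

Table 1: Calm losses that are (✔) and are not (✘) uniformly calm, with the order of $\kappa_d$ for fixed $\gamma$ and $d\ge3$.

| Loss name | Param. range | $\lambda(r)$ | Uniformly calm | $\kappa_d$ |
|---|---|---|---|---|
| Log | — | $-\log r$ | ✔ | $1/2$ |
| Focal | $\gamma\ge0$ | $-(1-r)^\gamma\log r$ | ✔ | $\Theta(1)$ |
| Inverse focal | $\gamma\in[0,1]$ | $-(1+r)^\gamma\log r$ | ✔ | $\Theta(1)$ |
| Log-log | — | $\log(1-\log r)$ | ✘ | $\Theta(1/\log d)$ |
| GCE | $\gamma\in(0,1/2]$ | $(1-r^\gamma)/\gamma$ | ✘ | $\Theta(d^{-\gamma/(1-\gamma)})$ |
| GCE | $\gamma\in(1/2,1)$ | $(1-r^\gamma)/\gamma$ | ✘ | $0$ |

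The ✘ entries follow from the last assertion of Theorem 9. Below, $\mathbf s^\circ$ denotes the report with $q_1=1/2$ and $q_y=1/(2(d-1))$ for $y\neq1$.

### 4.1 Log and Inverse Focal Losses

The log loss has $w'=1$, and Lemma 4 returns Pinsker's inequality. The inverse focal loss has

$$w(r)=\frac{r(1+r)^{1-\gamma}}{1+r+\gamma r\log r},$$

whose derivative is bounded on $(0,1)$. Hence $V_{\mathbf s}(A)\le\frac14\sup w'$ for every $d$.

### 4.2 Focal Loss

Here $w(r)=r(1-r)^{-\gamma}/(1+\gamma h(r))$, where $h(r)=r\log(1/r)/(1-r)$ is positive and increasing. Thus $w'(r)/w(r)\le(1+\gamma)/\min\{r,1-r\}$. For $r\le1/2$, we get $w(r)\le2^\gamma r$ and $w'(r)\le2^\gamma(1+\gamma)$. The classes with $s_y\le1/2$ therefore contribute at most $2^\gamma(1+\gamma)/4$ to $V_{\mathbf s}(A)$.

At most one class has $s_k>1/2$. Since $w(s_k)(1-q_k)\le\sum_{y\ne k}w(s_y)\le2^\gamma(1-s_k)$, its contribution is at most

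$$q_k(1-q_k)^2\,w'(s_k)\le2^\gamma(1+\gamma)\,q_k(1-q_k)\le2^\gamma(1+\gamma)/4.$$

We conclude that $\kappa_d\ge2^{-\gamma-2}/(1+\gamma)$ for every $d$.

### 4.3 Log-log Loss

This is a shifted version of a loss of Haghtalab et al. (2019). It has $w(r)=r(1-\log r)\in[r,2\sqrt r]$ and $w'(r)=\log(1/r)$. Hence $Z(\mathbf s)\ge1$ and $s_y\ge q_y^2/4$, so that

$$V_{\mathbf s}(A)\le\sum_yq_y\log(4/q_y^2)\le2\log(2d).$$

Conversely, $V_{\mathbf s^\circ}(\{1\})\ge\frac18\log(d-1)$.

### 4.4 Generalized Cross-entropy Loss

With $\nu=\gamma/(1-\gamma)$, we have $w(r)=r^{1-\gamma}$ and $w'=(1-\gamma)w^{-\nu}$. Again $Z(\mathbf s)\ge1$, so $w(s_y)\ge q_y$. For $\gamma\le1/2$, this gives $V_{\mathbf s}(A)\le\sum_{y:\,q_y>0}q_y^{1-\nu}\le d^\nu$, while $V_{\mathbf s^\circ}(\{1\})\ge\frac18(1-\gamma)(d-1)^\nu$. For $\gamma>1/2$, $V_{\mathbf s}(\{1\})$ diverges as an interior $\mathbf s$ approaches $(\mathbf e_1+\mathbf e_2)/2$.

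## 5 THE PRICE OF BOUNDEDNESS

Bounded losses are attractive because no single label can dominate the empirical risk. Theorem 9 rules out uniform recovery for any fixed bounded calm partial loss. One might still tune the loss to $d$, or to each class. We now determine how much this can achieve.

### 5.1 Lower Bound

The *range* of a calm loss is $B:=\max_y\,[\lambda_y(0)-\lambda_y(1)]$.

**Theorem 10.** *Let $\boldsymbol\lambda$ be a calm loss on $d$ classes with finite range $B$.*

*(a) For every $\epsilon\in(0,1/2)$, there exist $\mathbf p$, $\mathbf q$, and $k$ with $q_k=1-\epsilon$, $p_k=\epsilon$, and*

$$R(\mathbf p,\mathbf q)\le\frac{2B\log(1/\epsilon)}{\log d}.$$

*(b) If $\boldsymbol\lambda$ has the confidence bound $\kappa x^2$, then $B\ge\frac8{27}\kappa\log d$.*

By part (a), every calm loss of unit range admits a prediction that is 99% confident, is correct 1% of the time, and has regret $O(1/\log d)$.

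The proof spreads the probability outside one class over $n$ others. Different values of $n$ use disjoint portions of the range of the loss, and these portions add up. Patton et al. (2023, Lemma 2.7) use a related symmetrization and summation over scales for submodular norms.

### 5.2 An Asymptotically Optimal Loss

For $d\ge3$, put $a=7(1+\log\log d)$ and $\delta=1/(d\log d)$. Define $w:[0,1]\to[0,1)$ and $\lambda$ by

$$r=\int_0^{w(r)}\frac{v\,\mathrm dv}{a(v+\delta)(1-v)},\qquad\lambda(r)=\int_r^1\frac{\mathrm du}{w(u)}.\tag{4}$$

The parameter $\delta$ makes the loss bounded. The factor $1-v$ makes it nearly linear for large reports, which suppresses the top class's own term in Eq. (3).

**Theorem 11.** *The loss (4) is calm and satisfies $R(\mathbf p,\mathbf q)\ge\kappa\|\mathbf p-\mathbf q\|_\infty^2$ on $\triangle^d$ for some $\kappa>0$ with*

$$B/\kappa\le\tfrac8{27}\log d+O(\log\log d).$$

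**Remark 2.** The loss vectors $\mathbf z$ of a calm loss satisfy $\sum_y\lambda_y^{-1}(z_y)=1$. This is the type of invariant kept by the utility-based market makers of Chen and Pennock (2007), and $1/V_{\mathbf s}(\{k\})$ corresponds to their instantaneous liquidity. Their Theorem 9 bounds the worst-case loss of a general symmetric market maker from below in terms of its liquidity, and that bound stays bounded as $d$ grows. The logarithm in Theorem 10 comes from separability.

**Remark 3.** Convexity matters as well. Appendix B gives a nonconvex separable loss of range 2 that estimates its confidence, up to a slack vanishing in $d$, and has no dimension-free $L_1$ guarantee under any link.

## 6 CONCLUSION

For calm losses, estimating the confidence and estimating all class probabilities are the same problem up to universal constants, as far as worst-case regret bounds are concerned. For a fixed partial loss, both are possible uniformly in the number of classes exactly when the loss is uniformly calm. The focal loss meets this condition and the GCE loss does not. A calm loss tuned to $d$ classes still needs a range of order $\log d$, with optimal leading constant $8/27$.

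## A PROOFS

### A.1 Preliminaries

*Proof of Proposition 2.* The map $\boldsymbol\Psi$ preserves supports. It is continuous, including at a vertex $\mathbf e_k$, where $w_k$ stays bounded away from zero and the other weights tend to zero.

For a non-vertex $\mathbf p$, the preimages are given by $r_y=w_y^{-1}(\zeta p_y)$, where $\zeta>0$ solves

$$\sum_yw_y^{-1}(\zeta p_y)=1.\tag{5}$$

Here $w_y^{-1}$ is extended by the value 1 above the range of $w_y$. The left side is continuous in $\zeta$, and it increases strictly from $0$ until it reaches or approaches $|\operatorname{supp}\mathbf p|\ge2$. So the solution exists and is unique. A continuous bijection of $\triangle^d$ is a homeomorphism.

Strict convexity gives $D_y(r,s)\ge0$ for $r\in(0,1)$ and $s\in[0,1]$, with equality only at $s=r$. For a non-vertex $\mathbf r$ with support $S$,

$$Z(\mathbf r)R(\mathbf p,\mathbf q)=\sum_{y\in S}D_y(r_y,s_y)+1-s(S).$$

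This proves Eq. (1) and the positivity of the regret. At a vertex, positivity holds because $\lambda_y$ is strictly decreasing. □

**Passing to the boundary.** Suppose that $R\ge G$ on interior pairs, where $G$ is continuous on $\triangle^d\times\triangle^d$. Then $R\ge G$ everywhere. Indeed, let $\mathbf q$ be interior. The function $R(\cdot,\mathbf q)$ is convex, so $R(\mathbf p,\mathbf q)\ge R((1-t)\mathbf p+t\mathbf q,\mathbf q)$. Letting $t\downarrow0$ covers all $\mathbf p$. The continuity of $R(\mathbf p,\cdot)$ as a map into $[0,\infty]$ then covers all $\mathbf q$.

*Proof of Lemma 4.* We work in the relative interior of the face containing $\mathbf s$, with all vectors restricted to its support. For a tangent vector $\dot{\mathbf s}$, put $h_y=\dot s_y/w_y(s_y)$. The vectors $\mathbf h$ arising in this way are exactly those with $\langle\mathbf q,\mathbf h\rangle=0$. Differentiating gives

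$$\dot\ell_y=-h_y,\qquad\dot q_y=q_y\big(w_y'(s_y)h_y-\dot Z/Z\big),\qquad\langle\dot{\mathbf q},\mathbf h\rangle=\sum_yq_yw_y'(s_y)h_y^2=:H.$$

Since $H>0$ for $\mathbf h\ne\mathbf 0$, the map $\boldsymbol\Psi$ is a $C^1$ diffeomorphism of the open face. The derivative of $\underline L$ along $\dot{\mathbf q}$ is $\langle\dot{\mathbf q},\boldsymbol\ell\rangle-\langle\mathbf q,\mathbf h\rangle=\langle\dot{\mathbf q},\boldsymbol\ell\rangle$. Hence $-\underline L$ is $C^2$ on the open face, its Bregman divergence is $R$, and its Hessian form evaluated at $\dot{\mathbf q}$ is $H$.

Let $f_y=\mathbb 1_A(y)-q(A)$, so that $\langle\mathbf q,\mathbf f\rangle=0$. Then

$$\dot q(A)=\langle\dot{\mathbf q},\mathbf f\rangle=\sum_yq_yw_y'(s_y)h_yf_y.$$

The Cauchy–Schwarz inequality gives $\dot q(A)^2\le V_{\mathbf s}(A)H$. Taylor's formula along the segment from $\mathbf q$ to $\mathbf p$ proves (a) for interior pairs, and we pass to the boundary.

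For (b), choose $\mathbf h=\mathbf f$, so that $\dot q(A)=H=V_{\mathbf s}(A)$. Taking $\mathbf p=\mathbf q+t\dot{\mathbf q}$ and $t\to0$ gives $V_{\mathbf s}(A)/2\ge\kappa V_{\mathbf s}(A)^2$. □

### A.2 Quadratic Bounds

*Proof of Lemma 5.* Write $b_y=\beta_y(s_y)$ and $E(\theta)=\sum_yq_y(b_y-\theta)_+$. Relabel the classes so that $b_1\ge\dots\ge b_d$.

Starting from $\mathbf s$, continuously transfer the report mass of class $d-1$ to class $d$, then that of class $d-2$, and so on. This path ends at $\mathbf e_d$. Stop at the first time that the recovered probability of class $d$ equals $2/3$, or that of another class equals $2/5$.

Let $j$ be the class being drained just before the stop. Let $\mathbf q'$ be the recovered vector at the stop, and $\mathbf q''$ the one at the moment when the draining of $j$ began. Then $q''_d<2/3$, and $q_y''<2/5$ for $y\ne d$. While $j$ is drained, its weight decreases and the total weight of the other classes increases, so $q_j'\le q_j''<2/5$.

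Classes that have not been touched keep their weights and their values $b_y$. Hence there are $\alpha',\alpha''>0$ with

$$q_y'=\alpha'q_y\ \ (y<j),\qquad q_j'\le\alpha'q_j,\qquad q_y''=\alpha''q_y\ \ (y\le j).$$

Put $m=\sum_{y<j}q_y$. One of the following three cases occurs.

**Case 1: $q_i'=2/5$ for some $i<j$.** Then $\alpha'>1$. Take $\theta=b_i$. One of $i$ and $d$ is a top class $k$ of $\mathbf q'$, and $q_k'\in[2/5,2/3]$. For either choice, $(\mathbb 1_{\{k\}}(y)-q_k')^2\ge4/25$ for all $y\le i$. Therefore

$$M\ge\frac4{25}\sum_{y\le i}q_y'b_y\ge\frac4{25}\Big(E(\theta)+\frac25\theta\Big).$$

**Case 2: $q_d'=2/3$ and $m\ge q_j/3$.** Take $\theta=b_j$, so that $\sum_{y<j}q_yb_y=E(\theta)+m\theta$. We have $1/3=1-q_d'\le\alpha'(m+q_j)$. The hypothesis at $\mathbf q'$ gives

$$M\ge\frac49\alpha'\big(E(\theta)+m\theta\big)\ge\frac4{27}\cdot\frac{E(\theta)+m\theta}{m+q_j}\ge\frac4{27}\Big(E(\theta)+\frac\theta4\Big).$$

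**Case 3: $q_d'=2/3$ and $m<q_j/3$.** Again take $\theta=b_j$, and put $u=q_d''$. We have $m+q_j<8/15$ and $1-u=\alpha''(m+q_j)<\frac43q_j''<8/15$. So $u\in(7/15,2/3)$, class $d$ is the top class of $\mathbf q''$, and $u^2(1-u)>1/9$. The hypothesis at $\mathbf q''$ gives

$$M\ge u^2\alpha''\sum_{y\le j}q_yb_y=u^2(1-u)\Big(\frac{E(\theta)}{m+q_j}+\theta\Big)\ge\frac5{24}E(\theta)+\frac\theta9.$$

In every case, $M\ge\frac4{27}(E(\theta)+\theta/4)$. □

*Proof of Theorem 6.* We first prove the **inequality**. Let $M=1/(2\kappa)$. By Lemma 4(b), $V_{\mathbf s}(\{k\})\le M$ for every non-vertex $\mathbf s$ and top class $k$. Fix an interior $\mathbf s$ and a set $A$, and let $f_y=\mathbb 1_A(y)-q(A)$.

Suppose that a top class has $q_k\ge2/5$. Then $f_k^2\le(1-q_k)^2$, and $f_y^2\le1\le\frac{25}4q_k^2$ for $y\ne k$. Hence $V_{\mathbf s}(A)\le\frac{25}4M$.

Otherwise, apply Lemma 5 with $\beta_y=w_y'$. Since $f_y^2\le1$ and $\sum_yq_yf_y^2\le1/4$,

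$$V_{\mathbf s}(A)\le\sum_yq_y\big(w_y'(s_y)-\theta\big)_++\frac\theta4\le\frac{27}4M.$$

Lemma 4(a) now gives $R(\mathbf p,\mathbf q)\ge\frac{4\kappa}{27}(p(A)-q(A))^2$. The claim follows because $\max_A|p(A)-q(A)|=\frac12\|\mathbf p-\mathbf q\|_1$.

We next prove the **optimality of 27**. Fix $\tau\in(0,1)$ and $n\ge2$, and let $d=n^2$, $\sigma=\tau/d$, and $\bar w(r)=r+7r^2/\tau^2$. For large $m$, take a smooth bump $g:[0,1]\to[0,m]$ with $g(\sigma)=m$, supported in an interval of length $1/m^2$. Give every class the weight and partial loss

$$w(r)=\bar w(r)+\int_0^rg(u)\,\mathrm du,\qquad\lambda(r)=\int_r^1\frac{\mathrm du}{w(u)}.$$

This loss is calm, and $0\le w-\bar w\le1/m$.

Take any non-vertex report and any class $k$, and let $x=w(s_k)$. Since $w(r)\ge r$, we have $Z\ge x+1-s_k\ge1$. If $s_k\le\tau$, then

$$\frac{x^2}{Z^3}\le\frac{x^2}{(x+1-\tau)^3}\le\frac4{27(1-\tau)}.$$

If $s_k>\tau$, then $x^2/Z^3\le1/x\le1/7$, so the same bound holds.

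As $m\to\infty$, the part of $V_{\mathbf s}(\{k\})/m$ coming from $\bar w'$ vanishes uniformly. Every class whose report lies in the support of $g$ has weight $\bar w(\sigma)+o(1)$. Such a class contributes at most its weight if it is $k$, and at most its weight times $x^2/Z^3$ otherwise. Thus $M:=\sup_{\mathbf s,k}V_{\mathbf s}(\{k\})$ satisfies

$$\limsup_{m\to\infty}\frac Mm\le\bar w(\sigma)\Big(1+\frac{4d}{27(1-\tau)}\Big),$$

and the right side tends to $4\tau/(27(1-\tau))$ as $n\to\infty$.

Now let $\mathbf s$ equal $\sigma$ on a set $A$ of $d-n$ classes, and let the other $n$ classes share the remaining mass equally. All coordinates are at most $1/n$, and $\bar w(r)/r\to1$ as $r\downarrow0$. Letting $m\to\infty$ and then $n\to\infty$, we obtain $q(A)\to\tau$, and hence

$$V_{\mathbf s}(A)/m\ge q(A)(1-q(A))^2\to\tau(1-\tau)^2.$$

By Lemma 4(a), the loss satisfies Eq. (2) for every $k$, with $\kappa=1/(2M)$. If the theorem held with a constant $C$ in place of 27, Lemma 4(b) would give $V_{\mathbf s}(A)\le CM/4$. The two limits then imply $C\ge27(1-\tau)^3$. Let $\tau\downarrow0$. □

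### A.3 General Rates

For $c>0$ and $s\in(0,1)$, let $T_y(s)$ be the smallest $u\in[0,s]$ with $\lambda_y(u)\le\lambda_y(s)+c$. Either $T_y(s)=0$ or $\lambda_y(T_y(s))=\lambda_y(s)+c$. Define

$$\beta_y^c(s):=c-\frac{s-T_y(s)}{w_y(s)}.$$

This is nonnegative by the convexity of $\lambda_y$. The next lemma replaces Lemma 4. It follows the pattern of the duality between moduli of convexity and smoothness (Lindenstrauss, 1963). Sums involving $\beta^c_y$ run over the support of $\mathbf s$.

**Lemma 12.** *Let $\boldsymbol\lambda$ be calm, $c>0$, and $A\subseteq[d]$.*

*(a) If $\mathbf r,\mathbf s$ are interior and $Z(\mathbf r)\le Z(\mathbf s)$, then*

$$R(\mathbf p,\mathbf q)\ge c\,\big(q(A)-p(A)\big)-\sum_{y\in A}q_y\beta_y^c(s_y).$$

*(b) If $0<q(A)<1$, then there exists $\mathbf p\in\triangle^d$ with*

$$\sum_{y\in A}q_y\beta_y^c(s_y)\le\frac c{1-q(A)}\,|q(A)-p(A)|-R(\mathbf p,\mathbf q).$$

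*Proof.* (a) Write $T=T_y(s_y)$. Since $\lambda_y(s_y)\ge\lambda_y(T)-c$,

$$D_y(r_y,s_y)\ge D_y(r_y,T)-cw_y(r_y)+s_y-T\ge c\,[w_y(s_y)-w_y(r_y)]-w_y(s_y)\beta_y^c(s_y).$$

By Eq. (1), $R(\mathbf p,\mathbf q)\ge\sum_{y\in A}D_y(r_y,s_y)/Z(\mathbf s)$. The claim follows because $w_y(r_y)/Z(\mathbf s)\le p_y$.

(b) On the support of $\mathbf s$, set $r_y=T_y(s_y)$ for $y\in A$ and $r_y=s_y+b\,w_y(s_y)$ for $y\notin A$. Set $r_y=0$ elsewhere. Here $b\ge0$ is chosen so that $\sum_yr_y=1$. Dividing this constraint by $Z(\mathbf s)$ gives

$$\Sigma:=\sum_{y\in A}q_y\beta_y^c(s_y)=c\,q(A)-b\,(1-q(A)).$$

As $\Sigma\ge0$, we have $b+c\le c/(1-q(A))$.

Let $\mathbf p=\boldsymbol\Psi(\mathbf r)$ and consider $y$ with $p_y>0$. The difference $\lambda_y(s_y)-\lambda_y(r_y)$ equals $-c$ if $y\in A$. By convexity, it is at most $b$ if $y\notin A$. Therefore

$$R(\mathbf p,\mathbf q)\le-c\,p(A)+b\,(1-p(A))=(b+c)\big(q(A)-p(A)\big)-\Sigma.\qquad\square$$

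To remove the condition $Z(\mathbf r)\le Z(\mathbf s)$, we use the midpoint $\mathbf m=(\mathbf p+\mathbf q)/2$. For interior points, expanding the definitions gives

$$R(\mathbf p,\mathbf q)=R(\mathbf p,\mathbf m)+2R(\mathbf m,\mathbf q)+R(\mathbf q,\mathbf m)\ge R(\mathbf m,\mathbf q)+R(\mathbf q,\mathbf m).\tag{6}$$

*Proof of Theorem 7.* Let $\varphi^*(t)=\max_{x\in[0,1]}\{tx-\varphi(x)\}$. This function is convex and nondecreasing, with $\varphi^*(0)=0$. Moreover, $\varphi(x)=\sup_{t>0}\{tx-\varphi^*(t)\}$ on $[0,1]$.

Let $\mathbf s$ be a non-vertex report with top class $k$. Apply Lemma 12(b) to $\{k\}$ and to its complement. Together with Eq. (2), this gives

$$q_k\beta_k^c(s_k)\le\varphi^*\Big(\frac c{1-q_k}\Big),\qquad\sum_{y\ne k}q_y\beta_y^c(s_y)\le\varphi^*\Big(\frac c{q_k}\Big).\tag{7}$$

For $u\ge1/3$, convexity gives $u^2\varphi^*(c/u)\le\frac u3\varphi^*(3c)$. Using $u=q_k$ and $u=1-q_k$, we obtain $V_{\mathbf s}^{\beta^c}(\{k\})\le\frac13\varphi^*(3c)$ whenever $q_k\in[2/5,2/3]$. Multiplying the conclusion of Lemma 5 by 4 then yields

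$$\sum_yq_y\beta_y^c(s_y)\le9\varphi^*(3c)\quad\text{for interior }\mathbf s\text{ with }\max_yq_y<2/5.\tag{8}$$

Now take interior $\mathbf r,\mathbf s$ with $Z(\mathbf r)\le Z(\mathbf s)$, and let $k$ be a top class of $\mathbf q$. Put $A=\{y:q_y>p_y\}$ and $\xi=q(A)-p(A)=\frac12\|\mathbf p-\mathbf q\|_1$.

- If $q_k<2/5$, Lemma 12(a) and Eq. (8) give $R(\mathbf p,\mathbf q)\ge\sup_{c>0}\{c\xi-9\varphi^*(3c)\}=9\varphi(\xi/27)$.
- If $q_k\ge2/5$ and $|q_k-p_k|\ge\xi/4$, Eq. (2) gives $R(\mathbf p,\mathbf q)\ge\varphi(\xi/4)$.
- If $q_k\ge2/5$ and $|q_k-p_k|<\xi/4$, Lemma 12(a) for $A\setminus\{k\}$ and Eq. (7) give $R(\mathbf p,\mathbf q)\ge\sup_{c>0}\{\frac34c\xi-\varphi^*(3c)\}=\varphi(\xi/4)$.

In all cases $R(\mathbf p,\mathbf q)\ge\varphi(\xi/27)$. Every interior pair satisfies the condition on $Z$ in one of its two orders, so

$$R(\mathbf p,\mathbf q)+R(\mathbf q,\mathbf p)\ge\varphi(\|\mathbf p-\mathbf q\|_1/54).$$

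Apply this to the pair $(\mathbf m,\mathbf q)$ in Eq. (6), and pass to the boundary. □

*Proof of Theorem 9.* Clearly (ii) implies (i).

**(i) implies (ii).** Given $\epsilon$, take the $\delta$ that (i) provides for $\epsilon'=\epsilon/216$. Then $\varphi(x)=\delta(x-\epsilon')_+$ is a confidence bound for every $d$. By Theorem 7, $\|\mathbf p-\mathbf q\|_1\ge\epsilon$ implies $R(\mathbf p,\mathbf q)\ge\delta\epsilon'$.

**(ii) implies (iii).** If (iii) fails, there are $\epsilon>0$ and $0<r_n<s_n\le1/2$ with $\lambda(r_n)-\lambda(s_n)\to0$ and $w(r_n)\le(1-\epsilon)w(s_n)$. Let $m=\lfloor1/(r_n+s_n)\rfloor\ge1$. Form a report with $m$ coordinates equal to $r_n$, with $m$ coordinates equal to $s_n$, and with two more coordinates sharing the remainder equally. Form a second report by exchanging the first two blocks.

Both reports have the same $Z\le4m\,w(s_n)$. The $L_1$ distance between their transforms is thus $2m(w(s_n)-w(r_n))/Z\ge\epsilon/2$. The regret between them is at most $\lambda(r_n)-\lambda(s_n)\to0$, contradicting (ii).

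**(iii) implies (ii).** Fix $\tau\in(0,1/4)$. By compactness, the uniform continuity in Definition 8 extends to $(0,1-\tau]$. Choose $c>0$ such that $w(u)\ge(1-\tau)w(s)$ whenever $0<u\le s\le1-\tau$ and $\lambda(u)\le\lambda(s)+c$. For such $s$ we have $T(s)>0$, because $w(u)\to0$ as $u\downarrow0$. Hence

$$c=\int_{T(s)}^s\frac{\mathrm du}{w(u)}\le\frac{s-T(s)}{(1-\tau)w(s)}.$$

This shows that $\beta^c(s)\le\tau c$ for $s\le1-\tau$. Applied once with $\tau=1/5$, it also gives a constant $K$ with $w(s)\le Ks$ on $(0,1/2]$. Consequently $\lambda(r)\ge K^{-1}\log(1/(2r))$ there, which is the last assertion of the theorem.

Take interior $\mathbf r,\mathbf s$, ordered so that $Z(\mathbf r)\le Z(\mathbf s)$, and let $\xi=\frac12\|\mathbf p-\mathbf q\|_1$.

- If $s_y\le1-\tau$ for all $y$, Lemma 12(a) gives $R(\mathbf p,\mathbf q)\ge c(\xi-\tau)$.
- If $s_k>1-\tau$ and $r_k>1-2\tau$, then $\xi\le1-\min\{p_k,q_k\}\le2K\tau/w(1/2)$.
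- If $s_k>1-\tau$ and $r_k\le1-2\tau$, then Eq. (1) gives

$$R(\mathbf q,\mathbf p)\ge q_k\int_{r_k}^{s_k}\Big(\frac1{w(u)}-\frac1{w(s_k)}\Big)\mathrm du\ge\frac{w(1/2)}{w(1/2)+K}\int_{1-2\tau}^{1-\tau}\Big(\frac1{w(u)}-\frac1{w(1-\tau)}\Big)\mathrm du>0.$$

Given $\epsilon>0$, choose $\tau\le\epsilon/2$ with $2K\tau/w(1/2)<\epsilon$. Then $\xi\ge\epsilon$ implies $R(\mathbf p,\mathbf q)+R(\mathbf q,\mathbf p)\ge\delta$ for some $\delta>0$ independent of $d$. By Eq. (6), $R(\mathbf p,\mathbf q)\ge\delta\,(\frac14\|\mathbf p-\mathbf q\|_1-\epsilon)_+$ on interior pairs, and hence on all pairs. Since $\epsilon$ is arbitrary, (ii) follows. □

### A.4 The Range

*Proof of Theorem 10.* Subtracting constants, assume $\lambda_y(1)=0$ for all $y$. Extend $\boldsymbol\ell$ to unnormalized vectors by $\boldsymbol\ell(\mathbf x)=\boldsymbol\ell(\mathbf x/\|\mathbf x\|_1)$. Eq. (5) applies with $\mathbf x$ in place of $\mathbf p$, and increasing a coordinate of $\mathbf x$ decreases $\zeta$. Therefore

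$$\ell_j(\mathbf x)\text{ is nondecreasing in }x_i\text{ for every }i\ne j.\tag{9}$$

This is the gross substitutes property familiar from consumer theory.

Let $\pi$ be a uniformly random permutation of $[d]$. For $t>0$ and $1\le n\le d-1$, define

$$\mathbf x^\pi(t,n)=\mathbf e_{\pi(d)}+t\sum_{j\le n}\mathbf e_{\pi(j)},\qquad u(t,n)=\mathbb E_\pi\big[\ell_{\pi(1)}(\mathbf x^\pi(t,n))\big]\in[0,B].$$

By Eq. (9), $u$ is nondecreasing in $n$. It is nonincreasing in $t$, because increasing $t$ is equivalent to decreasing the coordinate $\pi(d)$. Suppose that $n_1\le\dots\le n_I$ and $t_{i+1}^+\le t_i^-\le t_i^+$. Then $u(t_{i+1}^+,n_{i+1})\ge u(t_i^-,n_i)$, and telescoping gives

$$\sum_{i=1}^I\big[u(t_i^-,n_i)-u(t_i^+,n_i)\big]\le B.\tag{10}$$

For fixed $\pi$ and $n$, let $k=\pi(d)$. Parametrize the normalization of $\mathbf x^\pi(t,n)$ by its $k$-th coordinate $P=1/(1+nt)$, and denote it by $\mathbf p(P)$. Put $g(P)=\frac1n\sum_{j\le n}\ell_{\pi(j)}(\mathbf p(P))$. By exchangeability, $u(t,n)=\mathbb E_\pi[g(P)]$.

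**Part (a).** Let $\rho=(1-\epsilon)/\epsilon$ and $N=\lceil\rho^2\rceil$, so that $2\le N\le\epsilon^{-2}$. Let $I$ be the least integer with $N^I\ge d$. Use Eq. (10) with $n_i=N^{i-1}$, $t_i^+=\rho/n_i$, and $t_i^-=1/(\rho n_i)$. These endpoints correspond to $P=\epsilon$ and $P=1-\epsilon$. Hence $g(1-\epsilon)-g(\epsilon)\le B/I$ for some $i$ and $\pi$.

Take $\mathbf p=\mathbf p(\epsilon)$ and $\mathbf q=\mathbf p(1-\epsilon)$. Eq. (9) gives $\ell_k(\mathbf q)\le\ell_k(\mathbf p)$, and so

$$R(\mathbf p,\mathbf q)\le(1-\epsilon)\,[g(1-\epsilon)-g(\epsilon)]\le\frac BI\le\frac{2B\log(1/\epsilon)}{\log d}.$$

**Part (b).** By the proof of Lemma 4, $F(P)=\underline L(\mathbf p(P))$ is $C^2$ on $(0,1)$, with $F'(P)=\ell_k(\mathbf p(P))-g(P)$. Thus $g=F-PF'$ and $g'=-PF''$. For $t\le1$, class $k$ is a top class, so the confidence bound gives $-F''\ge2\kappa$. On this interval, $g(P)-\kappa P^2$ is therefore nondecreasing.

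Use Eq. (10) with $n_i=i$, $t_i^+=1/(2i-1)$, and $t_i^-=1/(2i+1)$, for $1\le i\le d-1$. The $i$-th summand is at least

$$\kappa\left[\Big(\frac{2i+1}{3i+1}\Big)^2-\Big(\frac{2i-1}{3i-1}\Big)^2\right]=\kappa\,\frac{4i(6i^2-1)}{(9i^2-1)^2}\ge\frac{8\kappa}{27i},$$

where the last inequality reduces to $36i^2\ge8$. Finally, $\sum_{i=1}^{d-1}1/i\ge\log d$. □

*Proof of Theorem 11.* The first integral in Eq. (4) increases from $0$ to $\infty$ as its upper limit runs through $[0,1)$. So $w$ is well defined, with $w(0)=0$ and $w'=a(1+\delta/w)(1-w)>0$. The loss is therefore calm. Using $\frac1{1-v}=\frac v{1-v}+1$, its range is

$$B=\int_0^{w(1)}\frac{\mathrm dv}{a(v+\delta)(1-v)}=1+\int_0^{w(1)}\frac{\mathrm dv}{a(v+\delta)}\le1+\frac{\log(1+1/\delta)}a.$$

Fix an interior $\mathbf s$ and any class $k$. Write $x_y=w(s_y)$, $P=q_k$, and $f_y=\mathbb 1_{\{k\}}(y)-P$. Eq. (4) gives $as_y\le-\log(1-x_y)$. Hence $x_y\ge1-e^{-as_y}\ge s_y/2$, and $Z\ge1/2$. It follows that

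$$V_{\mathbf s}(\{k\})\le a\Big(Q+\frac{d\delta}Z\Big)\le a\Big(Q+\frac2{\log d}\Big),\qquad Q:=\sum_yq_y(1-x_y)f_y^2.$$

We claim that $Q\le4/27+1/\log d$. If $Z\ge7$, then $P\le1/7$, and $Q\le P(1-P)\le4/27$.

Suppose that $Z<7$, and let $i$ be a top class. From $-(1-x)\log(1-x)\le x$, we get

$$a\le\sum_y-\log(1-x_y)\le\sum_yx_y\,[1-\log(1-x_y)]\le7\,[1-\log(1-x_i)].$$

Thus $1-x_i\le1/\log d$. Since $x_y=x_iq_y/q_i$, we have $1-x_y\le1-q_y/q_i+1/\log d$, and so

$$Q\le P(1-P)-\frac1{q_i}\sum_yq_y^2f_y^2+\frac1{\log d}.$$

If $i=k$, the subtracted term is at least $P(1-P)^2$, which leaves at most $P^2(1-P)$. If $i\ne k$, it is at least $P^2[(1-P)^2/q_i+q_i]\ge P^2(1-P)$, which leaves at most $P(1-P)^2$. Both remainders are at most $4/27$, proving the claim.

Lemma 4(a) now applies to every singleton with $M=a(4/27+3/\log d)$. It gives the asserted regret bound with $\kappa=1/(2M)$, and

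$$\frac B\kappa\le2\Big(\frac4{27}+\frac3{\log d}\Big)\big(a+\log(1+d\log d)\big)=\frac8{27}\log d+O(\log\log d).\qquad\square$$

## B A NONCONVEX EXAMPLE

**Example 1.** Let $d$ be even. For $u\in[0,1/2]$, define

$$c(u)=\min\Big\{1,\frac{\log(1/(2u))}{d^2\log d}\Big\},\qquad\lambda(u)=1+c(u)^2,\qquad\lambda(1-u)=(1-c(u))^2.$$

This partial loss is continuous, nonincreasing, and nonconvex, with values in $[0,2]$. Here the regret of a report $\mathbf s$ is $\langle\mathbf p,\boldsymbol\lambda(\mathbf s)\rangle-\min_{\mathbf r}\langle\mathbf p,\boldsymbol\lambda(\mathbf r)\rangle$.

Let $s_k$ be a largest coordinate of $\mathbf s$. Estimate the confidence by $\hat c=c(1-s_k)$ if $s_k\ge1/2$, and by $\hat c=0$ otherwise. Class $k$ incurs a loss of at least $(1-\hat c)^2$, and every other class incurs at least $1+\hat c^2$. Hence

$$\langle\mathbf p,\boldsymbol\lambda(\mathbf s)\rangle\ge1-p_k^2+(\hat c-p_k)^2.\tag{11}$$

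Let $P=\max_yp_y$ and choose $u>0$ with $c(u)=P$. Report $1-u$ on a most likely class and $u/(d-1)$ on the others. Since $c(u/(d-1))\le\min\{1,P+d^{-2}\}$, this report has risk at most $1-P^2+2/d^2$. The regret of every $\mathbf s$ is therefore at least

$$(\hat c-p_k)^2-2/d^2.$$

On the other hand, let $\mathbf p$ be uniform on one half of the classes. By Eq. (11), its Bayes risk is at least $1-4/d^2$. The uniform report has risk at most $1+d^{-4}$, and hence regret at most $5/d^2$. The same holds for the other half. These two distributions are at $L_1$ distance 2, so every link maps the uniform report to a point at distance at least 1 from one of them.
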